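# Square-Root Memory Bounds for Deterministic Streaming Control of Non-Convex Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Korpås, Botterud and O'Sullivan compute look-ahead storage control in constant space when simultaneous charging and discharging is allowed. When it is forbidden, they give only an interval for the control. This paper shows that this gap is inherent. Fix any lossy device, and consider Lipschitz convex costs. A deterministic algorithm that scans a forecast of length $T$ in $k$ passes with $S$ bits, and whose first control loses at most a sufficiently small $\Delta$, needs $kS=\Omega(\min\{T,\sqrt{T/\Delta}\})$. One pass attains this bound within a factor $O(\log T)$ when each cost is described by $O(\log T)$ bits. For almost every efficiency the lower bound holds, up to logarithms, even for price arbitrage, provided that prices may be negative and the capacity covers one full charging step plus one full discharging step.

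## I. Introduction

A look-ahead storage controller reads a forecast, applies one decision, and starts again. Xu et al. [1] showed that this takes very little memory in the convex model. Their algorithm bisects on the value of stored energy and tests each guess by a scan that keeps only a few numbers.

The difficulty is that a device cannot charge and discharge at once. This constraint matters when stored energy has negative value, and it makes the problem non-convex. In that case [1] gives upper and lower bounds on the optimal control, and it names arbitrage with negative prices as an application that needs the constraint. We ask whether a better scanning algorithm could close these bounds, and how much memory it would take.

The convex problem is well understood through dual search [2], decomposition [3] and exact value functions [4]. For the non-convex problem, recent work determines when the relaxation is exact [5], [6]. In particular, Prat et al. [5] observe that exactness can depend on whether full-power steps land exactly on a capacity bound. Bansal and Günlük [7] prove that the related warehouse problem is NP-hard with time-varying bounds and polynomial with constant ones. Hardness of that kind does not answer our question, since a fine grid achieves any fixed accuracy in polynomial time. I know of no earlier memory lower bound for the non-convex problem.

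The closest results in technique are the square-root streaming bounds for longest increasing subsequences [8]–[10]. Our final counting step is in the style of [9], [10]. The main new step is to make one battery compare two long bit strings using only small price changes. The contributions are as follows:

1. For every lossy device with Lipschitz convex costs, we determine, within a logarithmic factor, the least product of passes and memory that a deterministic algorithm needs for a given small loss. A constant loss takes about $\sqrt T$ bits, and an exact control takes about $T$ bits, even with randomization.
2. We characterize the lossy devices for which arbitrage can be solved by scanning in constant space. They are those with rational round-trip efficiency, or with capacity below one full charging step plus one full discharging step.
3. We show that on some devices, every deterministic interval for the optimal control computed with $o(T)$ passes times memory is nearly trivial in the worst case. We also show that random access does not give constant space for general costs at loss of order $1/T$, unless $\mathrm{LOGSPACE}=\mathrm{NL}$.

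Section II sets up the model, Section III gives the results, Section IV works through an example, and Section V concludes. The two longer proofs are in the Appendix.

## II. Formulation and Preliminaries

### A. Problem Formulation

We write the problem of [1] in terms of the increments $z_t=e_t-e_{t-1}$ of the state of charge (SoC):

$$
\min\ \sum_{t=1}^T O_t(p(z_t))+C_T(e_T)\quad\text{s.t.}\quad -P/\eta\le z_t\le \eta P,\quad 0\le e_t\le E, \tag{1}
$$

where

1. the *device* has power rating $P>0$, capacity $E>0$ and efficiency $0<\eta<1$, and $e_0$ is given;
2. the dispatched energy is $p(z)=-z/\eta$ for $z\ge0$ and $p(z)=-\eta z$ for $z\le0$, which excludes simultaneous charging and discharging;
3. the costs $O_t$ and $C_T$ are convex and $L$-Lipschitz.

*Arbitrage* is the case where $O_t(p)=-\lambda_tp$ and $C_T$ is linear. The prices $\lambda_t$ may have either sign.

We identify the first control with $e_1$. Its *regret* is the optimal cost of (1) with $e_1$ fixed, minus the unrestricted optimal cost. Asymptotic constants may depend on the device and on $L$. We write

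$$
N(T,\Delta)=\min\{T,\sqrt{T/\Delta}\},\qquad N(T,0)=T.
$$

Finally, $\{x\}$ is the fractional part of $x$, $\|x\|$ is its distance to the nearest integer, and $[x]_0^1$ is $x$ clipped to $[0,1]$.

### B. Memory Model

A *$(k,S)$-algorithm*, with $k,S\ge1$, reads the costs in $k$ passes, each forward or backward in time. It carries $S$ bits from one stage to the next and from one pass to the next. Its output is a function of its final memory. Computation within a stage is free, and so is knowledge of the device, $T$, $e_0$, $O_1$, $C_T$, and the current stage and pass.

The bisection of [1] has this form, with $O(\log(1/\epsilon))$ passes for accuracy $\epsilon$ and $O(1)$ stored numbers. Forward and backward dynamic programming have this form with one pass.

## III. Main Results

We first show that under negative prices a battery prefers full-power steps, and that such steps preserve a *phase*. Theorem 3 uses the phase to prove the lower bound. We then give a matching algorithm and turn to arbitrage and random access.

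### A. Full-Power Cycling

Choose step sizes $u,d$ and a unit of energy such that

$$
\omega\le u\le\eta P,\qquad \omega\le d\le P/\eta,\qquad u+d=1\le E \tag{2}
$$

for some $\omega>0$. Rescaling energy and cost together changes no Lipschitz constant. A step is *full* if $z_t\in\{u,-d\}$. Since $-d\equiv u\pmod 1$, full steps preserve the phase

$$
\varphi_t=\{e_t-(t-1)u\}.
$$

Put $\gamma=(1-\eta^2)\omega$, $W=2\lceil E/\omega\rceil$ and $\nu=u/\eta+\eta d\in(\eta,1/\eta)$. Define the convex cost

$$
\Phi(p)=\frac1\nu\Big(p+\frac2{\eta^2}\operatorname{dist}\big(p,[-u/\eta,\ \eta d]\big)\Big).
$$

If $u=\eta P$ and $d=P/\eta$, the second term vanishes on all feasible controls, and $\Phi$ is arbitrage at price $-1/\nu$.

**Proposition 1.** We have $\Phi(p(z))=\mathrm{const}-z+G(z)$, where $G(u)=G(-d)=0$ and

$$
G(z)\ge\gamma\operatorname{dist}(z,\{u,-d\}),\qquad G(u-\zeta)\le\zeta/\eta^2\quad(0\le\zeta\le u).
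$$

In particular, $G(z_t)\ge\gamma\|\varphi_t-\varphi_{t-1}\|$.

*Proof.* By the choice of $\nu$, the function $\Phi(p(z))+z$ has equal values at $u$ and $-d$. Its slope is below $-1$ for $z<-d$ and above $1$ for $z>u$. On $(-d,0)$ the slope is $u(1/\eta-\eta)/\nu\ge\gamma$. On $(0,u)$ it is $-d(1/\eta-\eta)/\nu\in[-\eta^{-2},-\gamma]$. ∎

**Proposition 2.**

1. If $e,e'\in[0,E]$, $r\ge W$ and $e'-e\equiv ru\pmod1$, then $r$ feasible full steps lead from $e$ to $e'$.
2. If $\gcd(a,q)=1$ and $|u-a/q|\le q^{-2}$, then any $q$ consecutive terms of a progression with difference $\pm u$ meet every closed arc of length $3/q$ modulo 1.

*Proof.* 1) From $e$, follow the *discharge-first rule*: subtract $d$ if the SoC is at least $d$, and otherwise add $u$. The SoC enters $[0,1)$ within $W/2$ steps and stays there. From $e'$, go backward in time, subtracting $u$ if possible and adding $d$ otherwise. The same holds for this path. After $r-W/2$ forward and $W/2$ backward steps, the two states are congruent and lie in $[0,1)$, so they are equal.

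2) The terms lie within $1/q$ of $q$ equally spaced points, one of which is in the middle third of the arc. ∎

### B. Main Theorem on Memory

**Theorem 3.** Assume (2) and let $0<\kappa\le1/2$. There is $c>0$, depending only on $\eta,E,\omega,\kappa$, with the following property. Suppose that

$$
\gcd(a,q)=1,\qquad |u-a/q|\le q^{-2},\qquad T\ge8q,\qquad kS\le cq.
$$

1. Every deterministic $(k,S)$-algorithm ends with the same memory on two instances $I_0,I_1$ such that, for some $\tau\ge c\min\{1,T/q^2\}$:
   - in $I_0$, every feasible $e_1$ has regret at least $\tau e_1$;
   - in $I_1$, every feasible $e_1\le(1-\kappa)u$ has regret at least $\tau$.
2. Every randomized $(k,S)$-algorithm has, on some instance, regret at least $c/q$ with probability greater than $1/3$.

The instances have $e_0=0$ and $C_T(e)=e$, and $I_0,I_1$ share $O_1$. Their stage costs are $3\eta^{-3}$-Lipschitz, have at most three linear pieces, and come from a list of at most $q$ functions. If $u=\eta P$ and $d=P/\eta$, they are arbitrage instances.

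The proof is in Appendix A. The idea is that the first control selects a phase, which is costly to change later. A price change of order $1/q$ rewards some phases more than others, because the SoC bounds cut off different phases at different times. One block of $O(q)$ prices can therefore write $\Omega(q)$ bits onto the phases, and the next block can erase them. A mismatch earns one phase about $1/q$. An algorithm with little memory overlooks mismatches at the same phase in half of the roughly $T/q$ rounds, so the earnings add up to about $T/q^2$.

**Corollary 4.** For every device and every $L>0$ there is $\Delta_0>0$ such that, for $0\le\Delta\le\Delta_0$, a deterministic algorithm with regret at most $\Delta$ on all instances needs

$$
kS=\Omega(N(T,\Delta)).
$$

A randomized algorithm that achieves this regret with probability $2/3$ needs $kS=\Omega(\min\{T,1/\Delta\})$.

*Proof.* Scale energy so that $\min\{\eta P,E\}=1$, and scale costs so that $L=3\eta^{-3}$. Take $\omega=1/3$ and $\kappa=1/2$. Let $q$ be the least odd integer with $q\ge\max\{3,kS/c\}$, and put $u=(q-1)/(2q)$ and $d=1-u$. Then (2) holds and $q=O(kS)$.

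If $T<8q$, we are done. Otherwise, by Theorem 3, the output of a deterministic algorithm has regret at least $\tau\omega/2$ on $I_0$ or $I_1$. For $\Delta_0<c\omega/2$ this forces $q^2=\Omega(T/\Delta)$. In the randomized case we get $q\ge c/\Delta$. ∎

### C. Solution Algorithm

The matching algorithm rounds the SoC once per block instead of once per stage. Fix an integer $n\ge2\lceil E/(\eta P)\rceil$. The *checkpoints* are the positive multiples of $n$ that are at most $T-n$.

1. Start with a table containing the state $e_0$ at cost zero.
2. Read and store the costs up to the next checkpoint.
3. For each SoC in $\{0,E/n,\dots,E\}$, find the cheapest way to reach it from the previous table. Keep its total cost and its first control, and discard the stored costs.
4. Repeat while checkpoints remain. Then read the remaining stages, minimize with $C_T$ over a free final state, and return the first control of the best schedule.

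**Proposition 5.** This algorithm has regret at most $LET/(\eta n^2)$.

*Proof.* The algorithm optimizes over the schedules that lie on the grid at every checkpoint. Take an unrestricted optimal schedule $e^*$, and at one checkpoint move it to the nearest grid point. At each following stage, choose the reachable state nearest to $e_t^*$.

The deviation from $e^*$ keeps its sign and never grows. While it is nonzero, the device moves toward $e^*$ at its power limit. Hence the new states lie in $[0,E]$, and the deviation vanishes within $\lceil E/(\eta P)\rceil\le n/2$ steps. Do the same backward in time.

The increments change by at most $E/n$ in total, so the cost changes by at most $LE/(\eta n)$. Different checkpoints affect different steps, and $e_0,e_T$ are unchanged. There are at most $T/n$ checkpoints. ∎

This gives the following complexity results.

1. *One pass and $O(N(T,\Delta))$ records.* The algorithm holds $O(n)$ numbers and at most $2n$ costs. Take $n$ of order $\sqrt{T/\Delta}$, or store the whole input if $\Delta<1/T$.
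2. *Optimality within a factor $O(\log T)$.* Suppose each cost has an $O(\log T)$-bit description, as in Theorem 3, and normalize $O_t(0)=0$. Round table costs to precision $T^{-3}$, and round stored values of $e_1$ toward $e_0$ to the same precision. The tracking argument above shows that regret is Lipschitz in $e_1$, so rounding adds $O(T^{-2})$. Thus $S=O(N(T,\Delta)\log T)$ suffices.

These statements concern memory only, since Step 3 is itself a non-convex problem. For arbitrage, Proposition 7 below gives an efficient alternative.

### D. Price Arbitrage and Bounds on the Control

Here $u=\eta P$ and $d=P/\eta$ are fixed by the device. In the unit where $u+d=1$ we have $u=\eta^2/(1+\eta^2)$. The continued fraction of $u$ is that of $\eta^2$, with the first partial quotient increased by one.

We use standard facts from [11]. The convergents $a_i/q_i$ of an irrational $u$ satisfy $|u-a_i/q_i|<q_i^{-2}$. If the partial quotients are bounded, as for every quadratic irrational, then $q_{i+1}=O(q_i)$. For almost every $u$, $q_{i+1}=O(q_i\log^2(2q_i))$.

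**Corollary 6.** Let $E\ge P(\eta+1/\eta)$, and consider deterministic algorithms for arbitrage. For sufficiently small $\Delta$, regret at most $\Delta$ requires:

1. $kS=\Omega(N(T,\Delta))$ if $\eta^2$ is irrational with bounded partial quotients;
2. $kS=\Omega(N(T,\Delta)/\log^2T)$ for almost every $\eta$;
3. $kS=\Omega(\sqrt T)$ for infinitely many $T$ if $\eta^2$ is irrational.

In case 1, fix $0<\kappa\le1/2$, and suppose an algorithm with $kS=o(T)$ always returns an interval containing an optimal $p_1=p(z_1)$. Then for all large $T$ there is an instance with feasible range $[-P,0]$ on which its interval contains $[-(1-\kappa)P,\,0]$.

*Proof.* Let $q$ be the least convergent denominator with $q\ge kS/c$. As in Corollary 4, $q=\Omega(N(T,\Delta))$. The growth bounds on the denominators give 1 and 2. For 3, apply Theorem 3 with $q=q_i$ and $T=q_i^2$.

For the last claim, $q=O(kS)\le T/8$ for large $T$. The algorithm returns the same interval on $I_0$ and $I_1$. The only optimal control in $I_0$ is $p_1=0$, and every optimal control in $I_1$ has $p_1<-(1-\kappa)P$. ∎

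So on these devices, no refinement of the bounds in [1] that uses $o(T)$ passes times memory can always exclude a fixed fraction of the feasible range. The next result shows that the conditions on capacity and irrationality are both needed.

**Proposition 7.** Consider arbitrage, with $u+d=1$.

1. If $\eta^2$ is rational or $E<1$, some optimal schedule stays in a set of $O(1)$ states that depends only on the device and $e_0$.
2. Let $a/q$ be a convergent of $u$ with $q\ge2\lceil E/u\rceil$. The optimal cost rises by only $O(T/q^2)$ if the SoC is restricted to the $O(q)$ states
$$
\{e\in[0,E]:\ e\equiv b+ju \pmod 1,\ \ b\in\{0,E,e_0\},\ \ |j|\le3q\}.
$$

In each case, dynamic programming takes one pass and stores two numbers per state.

*Proof.* We use the extreme-point argument of lot sizing [12], [7]. Fixing the signs of the $z_t$ gives a linear program. Call a time *anchored* if $t=0$ or $e_t\in\{0,E\}$. At a vertex, every time is joined to an anchored time by steps in $\{u,0,-d\}$. Otherwise a maximal run of such steps could be shifted both up and down.

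1) If $u$ is rational, these steps reach finitely many states from $0,E,e_0$. If $u$ is irrational and $E<1$, the reachable states form segments of orbits of the rotation by $u$ that avoid the arc $(E,1)$. By the argument of Proposition 2(2), these segments have bounded length.

2) Every point of $[0,E]$ is within $3/q$ of a state congruent to some $ju$ with $0\le j<q$. Use these states as the grid in the proof of Proposition 5, with $n=q$. The cost rises by $O(T/q^2)$. Now fix the checkpoint states, count the checkpoints as anchored, and pass to an optimal vertex. Every time is then joined to an anchored time by at most $2q$ of the above steps. ∎

### E. Random Access

One might try to avoid Theorem 3 by reading the forecast out of order. For general costs and high accuracy, this meets a standard complexity barrier.

**Proposition 8.** For every device with rational parameters there are $L,c'>0$ such that finding a first control with regret at most $c'/T$, for piecewise linear costs, is NL-hard under logarithmic-space reductions.

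The proof is in Appendix B. Hence, unless $\mathrm{LOGSPACE}=\mathrm{NL}$, no deterministic algorithm with a workspace of $O(1)$ words of $O(\log T)$ bits achieves this regret, whatever its running time.

## IV. Numerical Example

The following values are exact calculations, not simulations. The test device of [1] has $P=1$, $E=4$, $e_0=2$ and $\eta=0.92$. Its full steps are $529/575$ and $625/575$. By the proof of Proposition 7, arbitrage is solved exactly on the 2301 multiples of $1/575$ in $[0,4]$, for every horizon. With three-piece costs, the same device is subject to Corollary 4.

Now change the round-trip efficiency from $0.8464$ to $\sqrt3/2\approx0.866$. Then

$$
u=2\sqrt3-3=[0;2,6,2,6,\dots],
$$

and $P(\eta+1/\eta)\approx2.005<E$. By Corollary 6, exact arbitrage now needs $kS=\Omega(T)$, and a small constant regret needs $kS=\Omega(\sqrt T)$. The convergents $6/13$, $13/28$, $84/181$, $181/390,\dots$ give the grids of Proposition 7, which attain the latter order in the number of states.

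The constants in our lower bounds are small. They establish growth rates and say little about a one-day horizon.

## V. Conclusion

Forbidding simultaneous charging and discharging raises the memory needed for deterministic streaming control from a few numbers to about $\min\{T,\sqrt{T/\Delta}\}$. For almost every efficiency, negative prices alone cause this once $E\ge P(\eta+1/\eta)$. Two gaps remain. The deterministic upper and lower bounds differ by a logarithmic factor, and the randomized lower bound matches the upper bound only for regret of order $1/T$ or less.

## Appendix A: Proof of Theorem 3

We construct a family of instances, analyze two cases, and then show that a small algorithm confuses them. Set

$$
\ell_0=\frac{\gamma\kappa\omega}{16(3+\eta^{-2}+2WE)},\quad h=\frac3q,\quad n=\Big\lfloor\frac{\ell_0}{6h}\Big\rfloor,\quad \ell=6nh,\quad \delta=\frac{\gamma h}4,
$$

$$
M=\Big\lfloor\frac{T-1}{2q+4W}\Big\rfloor,\qquad \tau=\min\{\ell_0,\ \delta M/4\}.
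$$

Take $c\le\ell_0/72$. Then $kS\le cq$ gives $n\ge4kS$ and $q\ge2W$. Hence $M\ge T/(8q)\ge1$, and $\tau\ge c\min\{1,T/q^2\}$ for small enough $c$. Each of $\ell,\delta,n\delta,\tau$ is at most $\ell_0$, and $\ell_0<\kappa\omega/2$.

### 1) The instances

Divide $Z=[u-\ell,u]\subset(0,1)$ into $2n$ *gates* $[g_j,g_{j+1}]$, where $g_j=u-\ell+3h(j-1)$. Put

$$
\alpha_t=\{E-(t-1)u\},\qquad \beta_t=\{-(t-1)u\}.
$$

These are the phases of the full and the empty battery at time $t$.

An instance is given by words $x^r,y^r\in\{0,1\}^n$ for $r=1,\dots,M$. Starting at $t=2$, lay out blocks for $x^1,y^1,\dots,x^M,y^M$ in this order. Each block has $2W$ *quiet* stages followed by $q$ *active* stages. For each $i=1,\dots,n$:

- In the block of $x^r$, mark the first active time $t$ with $\alpha_t$ in the first third of gate $j(t)=2i-1+x_i^r$. Set $w_t=\delta$.
- In the block of $y^r$, mark the first active time $t$ with $\beta_t$ in the last third of gate $j(t)=2i-1+y_i^r$. Set $w_t=-\delta$.

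These times exist by Proposition 2(2), and they are distinct because the arcs used in one block are disjoint. At all other times, set $w_t=0$.

Let $m_2=1$ and $m_{t+1}=m_t-w_t$. Then $1/2\le1-n\delta\le m_t\le1$ and $m_{T+1}=1$. The costs are

$$
O_1(p)=\eta(1-\tau)p,\qquad O_t=m_t\Phi\ \ (t\ge2),\qquad C_T(e)=e,
$$

with $e_0=0$. They have the form claimed in the theorem. Every $x$-block starts at $m_t=1$ and every $y$-block starts at $m_t=1-n\delta$. So **the costs in a block depend only on its own word**.

### 2) The cost of a schedule

The highest and lowest states with phase $\varphi\in[0,1)$ at time $t$ are

$$
\overline e_t(\varphi)=E-\{\alpha_t-\varphi\},\qquad \underline e_t(\varphi)=\{\varphi-\beta_t\}.
$$

Define the reward $R_t=w_t(e_t-\overline e_t(0))$ if $w_t>0$, and $R_t=w_t(e_t-\underline e_t(0))$ otherwise. Note that $|R_t|\le\delta E$. By Proposition 1 and summation by parts, the cost of a schedule is a constant of the instance plus

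$$
J=\tau e_1+\sum_{t=2}^T\big(m_tG(z_t)-R_t\big),\qquad\text{where } m_tG(z_t)\ge\frac\gamma2\|\varphi_t-\varphi_{t-1}\|. \tag{3}
$$

Let $\psi_j(\varphi)=[(\varphi-g_j-h)/h]_0^1$ be the ramp across the middle third of gate $j$. Let $\chi_j(\varphi)=\varphi-\psi_j(\varphi)$, which is continuous on the circle. At a marked time of an $x$-block and of a $y$-block, respectively,

$$
\overline e_t(\varphi)-\overline e_t(0)=\varphi-\mathbf 1_{[\varphi>\alpha_t]}\le\chi_{j(t)}(\varphi),
$$

$$
\underline e_t(\varphi)-\underline e_t(0)=\varphi-\mathbf 1_{[\varphi\ge\beta_t]}\ge\chi_{j(t)}(\varphi).
$$

Both are equalities outside the interior of the gate. At every marked time it follows that

$$
R_t\le w_t\chi_{j(t)}(\varphi_t). \tag{4}
$$

Put $F_t=\sum_{s\le t}w_s\chi_{j(s)}$, summing over marked times. Then

$$
F_T=\delta\sum_{r,i}(x_i^r-y_i^r)(\psi_{2i-1}-\psi_{2i}). \tag{5}
$$

The function $\psi_{2i-1}-\psi_{2i}$ is nonnegative, equals 1 at $g_{2i}$, and vanishes outside $(g_{2i-1},g_{2i+1})$.

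For $\varphi\in\{0,g_1,\dots,g_{2n+1}\}$ we define a schedule *parked at $\varphi$*. It has $e_1=\varphi$, and it follows $\overline e_t(\varphi)$ on the active stages of $x$-blocks and $\underline e_t(\varphi)$ on those of $y$-blocks. These increments are congruent to $u$ and lie in $(-1,1)$, so they are full steps. Proposition 2(1) fills the quiet stages with full steps, and the discharge-first rule fills any stages after the last block. This schedule attains equality in (4). Its rewards through time $t$ therefore sum to $F_t(\varphi)$, and

$$
J=\tau\varphi-F_T(\varphi). \tag{6}
$$

For other schedules we use one inequality. If $H_1=0$ and each $H_t$ is $K$-Lipschitz on the circle, telescoping gives

$$
\sum_{t=2}^{s}(H_t-H_{t-1})(\varphi_t)\le H_s(\varphi_s)+K\sum_{t=2}^s\|\varphi_t-\varphi_{t-1}\|. \tag{7}
$$

### 3) The case where no phase is rewarded

Suppose that $x^r=y^r$ for all $r$, or that $M=1$ and $x^1\le y^1$ coordinatewise. Then every $F_t/\delta$ is a combination of the $\chi_j$ with coefficients in $\{-1,0,1\}$. The ramps are disjoint, so $F_t$ has Lipschitz constant at most $\delta(2n+1/h)\le\gamma/2$. Also $F_T\le0$ by (5).

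Now (3), (4) and (7) give $J\ge\tau e_1$ for every schedule. Parking at 0 gives $J=0$. So $e_1$ has regret at least $\tau e_1$, as required of $I_0$.

### 4) The case where some phase is rewarded

Suppose that $\sum_r(x_i^r-y_i^r)\ge M/2$ for some $i$. The other coordinates are arbitrary. By (5) and (6), parking at $g_{2i}$ gives

$$
\min J\le\tau-\delta M/2\le-\tau.
$$

Take any schedule with $e_1\le(1-\kappa)u$. We show that it can be improved by at least $\tau$.

Outside the interior of $Z$, every $\chi_j$ equals $\chi(\varphi)=\varphi-[(\varphi-g_1)/\ell]_0^1$. Put $H_t=(1-m_{t+1})\chi$. Then $H_t-H_{t-1}=w_t\chi$, $|H_t|\le n\delta$ and $H_1=H_T=0$. The Lipschitz constant of $H_t$ is at most $n\delta/\ell\le\gamma/4$.

If $\varphi_t\notin Z$ at every marked time, then (3), (4) and (7) give $J\ge0$, and we are done.

Otherwise, let $s$ be the first marked time with $\varphi_s\in Z$, and put

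$$
J^-=\tau e_1+\sum_{t=2}^s m_tG(z_t)-\sum_{t=2}^{s-1}R_t.
$$

The remainder $J-J^-$ depends only on $e_s,\dots,e_T$. Since $\varphi_s-e_1\in[\kappa u-\ell,\,u]$, we have $\|\varphi_s-\varphi_1\|\ge\kappa\omega/2$. Applying (7) through time $s-1$ gives

$$
J^-\ge\frac\gamma4\sum_{t=2}^s\|\varphi_t-\varphi_{t-1}\|-n\delta\ge\frac{\gamma\kappa\omega}8-\ell_0. \tag{8}
$$

We now reach $e_s$ more cheaply. Follow the schedule parked at $u=g_{2n+1}$ until time $s-2W\ge2$. Its rewards sum to at least $-n\delta$. Then follow the discharge-first rule until its first charging step, which comes within $W$ steps. Shorten that step by $u-\varphi_s\in[0,\ell]$, so that the phase becomes $\varphi_s$. At least $W$ steps remain, so Proposition 2(1) reaches $e_s$ at time $s$ by full steps. This new prefix has

$$
J^-\le\tau+n\delta+\ell/\eta^2+2WE\delta\le(2+\eta^{-2}+2WE)\ell_0.
$$

By (8) and the definition of $\ell_0$, replacing the prefix saves at least $\gamma\kappa\omega/16\ge\tau$. So the instance has the property required of $I_1$.

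### 5) Deterministic algorithms

Attach stage 1 to the first block and any leftover stages to the last block. The *transcript* of a run lists the memory at the $2M-1$ block boundaries in each pass and at the end of each pass. There are at most $2^{2MkS}$ transcripts.

There are $2^{nM}$ choices of words with $x^r=y^r$ for all $r$. Since $n\ge4kS$, at least $2^{nM/2}$ of them share one transcript. Let $I_0$ be one of these instances, and let $X_r$ be the set of words that occur among them in round $r$.

Any instance with $x^r,y^r\in X_r$ for all $r$ has the same transcript. Indeed, each block depends only on its own word. So in every pass it maps the recorded incoming memory to the recorded outgoing memory, and the claim follows by induction along the run.

Call coordinate $i$ *free* in round $r$ if it takes both values in $X_r$. If $f_r$ coordinates are free in round $r$, then

$$
2^{\sum_rf_r}\ge\prod_r|X_r|\ge2^{nM/2}.
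$$

So some coordinate $i$ is free in at least $M/2$ rounds. In those rounds choose $x^r,y^r\in X_r$ with $x_i^r=1$ and $y_i^r=0$. In the other rounds choose $x^r=y^r\in X_r$. The resulting instance $I_1$ falls under part 4, while $I_0$ falls under part 3. This proves the first claim.

### 6) Randomized algorithms

Use the same construction with $M=1$, so that $\tau=\delta/4=\Theta(1/q)$. Parts 3 and 4 hold for this value of $M$ too. A control with regret below $\tau u/2$ has $e_1<u/2$ if $x^1\le y^1$, and has $e_1>u/2$ otherwise. It therefore decides whether $\{i:x_i^1=1\}$ and $\{i:y_i^1=0\}$ are disjoint.

Two parties holding $x^1$ and $y^1$ can simulate the algorithm by exchanging at most $2kS$ bits. Deciding disjointness of two subsets of an $n$-element set with error at most $1/3$ requires $\Omega(n)$ bits [13]. Since $n=\Omega(q)$, the second claim follows for small enough $c$. ∎

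## Appendix B: Proof of Proposition 8

We reduce from reachability from vertex $0$ to vertex $n-1$ in a directed graph on $\{0,\dots,n-1\}$. The idea of encoding a computation in a bounded counter appears in [14], [15].

### 1) A counter program

Consider an integer register with three instructions: add a constant, optionally add a constant, and assert membership in an interval. To *rotate by $r$*, for $0\le r\le n$, add $r$, optionally add $-n$, and assert $[0,n-1]$.

For an edge $(a,b)$, put $r=n-1-a$ and $b'=(b+r)\bmod n$, and execute:

1. Rotate by $r$.
2. Optionally add $-2n$, and assert $[-n-1,\,n-1]$.
3. Optionally add $n+1+b'$, and assert $[0,n-1]$.
4. Rotate by $n-r$.

Only the rotated value $n-1$ can take the option in Step 2. The option in Step 3 must be taken exactly when that one was. So this code either leaves the register unchanged or changes $a$ to $b$.

The whole program asserts $[0,n-1]$, runs through all edges $n$ times, and asserts the value $n-1$. It has a successful run from $x$ exactly when $n-1$ is reachable from $x$. All constants, and all values in successful runs, lie in $[-2n,2n]$.

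### 2) The storage instance

Put $\varepsilon=\min\{\eta P,E\}/(8n)$, and represent $x$ by the SoC $E/2+\varepsilon x$. The instructions become intended increments:

- Adding $r$ is one step $\varepsilon r$.
- Optionally adding $r$ is a choice between the steps $\pm\varepsilon r/2$, followed by the step $\varepsilon r/2$.
- Asserting $[A,B]$ moves the SoC to $E+\varepsilon(x-B)$, then to $\varepsilon(x-A)$, and then back. Each move is split into $O(1)$ equal steps that respect the power limit and do not depend on $x$. The moves are feasible exactly when $A\le x\le B$.

Start from $e_0=0$, with $e_1=\varepsilon x$ selecting the initial value, and then add $E/2$ in $O(1)$ steps. Pad with idle steps so that $T\ge n^2$.

For a prescribed step $z^0$, use the cost $(2/\eta)|p-p(z^0)|$. For a choice, use $\Phi$ with $u=d$, rescaled to the required step size. In both cases the cost is $\mathrm{const}-z+G_t(z)$. Here $G_t$ vanishes on the intended increments and is at least $\gamma=(1-\eta^2)/2$ times the distance to them.

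Take $O_1(p)=\eta(1-\tau)p$ with $\tau=\gamma/(4n)$, and $C_T(e)=e$. Up to a constant, the total cost is $\tau e_1+\sum_{t\ge2}G_t(z_t)$. The instance can be written in logarithmic space.

### 3) The first control

If $n-1$ is reachable from 0, the optimum is zero. Every $e_1\ge\varepsilon/2$ then has regret at least $\tau\varepsilon/2$.

Suppose it is not reachable, and suppose a feasible schedule had $e_1<\varepsilon/2$ and $\sum_tG_t(z_t)<\gamma\varepsilon/2$. Round $e_1$ to zero and each later increment to its nearest intended value. Every state moves by less than $\varepsilon$. By integrality, the resulting register run passes every assertion, which is a contradiction. So every schedule with $e_1<\varepsilon/2$ costs at least $\gamma\varepsilon/2$. Starting from $x=n-1$ costs at most $\gamma\varepsilon/4$.

A control with regret below $\tau\varepsilon/2=\Theta(n^{-2})$ therefore has $e_1<\varepsilon/2$ exactly when $n-1$ is reachable. Since $T\ge n^2$, regret $c'/T$ suffices for small enough $c'$. ∎
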